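# Exact Gaussian Estimation with Embedded Trees: A Square-Root Law for Finite Termination

Claude

*Autonomous unpublished manuscript*

***Abstract*—The conditional mean of a Gaussian graphical model can be computed by repeatedly solving problems on trees embedded in its graph. Sudderth, Wainwright, and Willsky proved that if a cutting matrix of rank $m$ reveals such a tree, then tree-preconditioned conjugate gradient is exact after $m+1$ iterations. We show that, under the same hypothesis, $O(\sqrt m\,\log^3 m)$ operations of the same kinds suffice. The method follows a precomputed schedule of embedded trees that does not depend on the observations, and it stores a bounded number of working vectors. It applies to every graph, every node dimension, and every positive definite model. We also prove that $\Omega(\sqrt m)$ operations are necessary in the worst case, and that a method restricted to one tree matrix can require $\Omega(m)$. On square grids of side $2^j-1$, the count falls from linear to logarithmic in the number of nodes.**

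***Index Terms*—Block Krylov methods, conjugate gradient, embedded trees, finite termination, Gaussian graphical models, lower bounds.**

## I. Introduction

Many large estimation problems reduce to a positive definite linear system whose sparsity is described by a graph. On a tree, two sweeps of messages solve this system. The embedded trees (ET) framework of Sudderth, Wainwright, and Willsky [1] uses such tree solves as the basic step of an iteration for graphs with cycles.

The strongest guarantee in that framework is finite termination. Suppose that the model differs from a tree-structured model by a *cutting matrix* of rank $m$. Then the conjugate gradient (CG) method, preconditioned by the tree, finds the exact conditional mean in at most $m+1$ iterations [1, Th. 5]. No assumption on conditioning or on the signs of the interactions is needed. Later work gave much faster convergence for special classes of models. To our knowledge, however, no exact method built from these steps was known to use a sublinear number of them on general models.

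In this paper, we determine the optimal worst-case count up to logarithmic factors. It is $\sqrt m$.

### A. One Tree versus Many

An informal count suggests where the square root comes from. Consider $N$ scalar variables on a complete graph, so that $m$ is about $N$. Block Krylov methods can apply the inverse of the system matrix using $O(\ell)$ products with that matrix and about $N^2/\ell$ precomputed numbers. A tree-structured matrix holds about $2N$ numbers. One tree is therefore too small to help, but $N/\ell$ different trees could hold all of the required data. The two costs balance at $\ell=\sqrt N$.

On a general graph, the difficulty is communication. The precomputed numbers couple variables that may be far apart, while each node of a tree relays only one message in each direction along its edges. We resolve this with a dichotomy. Either the graph has enough disjoint paths to carry the computation, or it has a small separator whose removal substantially lowers the rank of the cutting matrix on both sides.

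### B. Outline of Contributions

Section II fixes the computational model and reviews earlier work. Section III shows how tree solves can aggregate and permute data, and Section IV uses these tools to invert a matrix on a well-connected set of nodes. Section V contains the main results: the upper bound $O(\sqrt m\log^3m)$ (Theorem 1) and the lower bound $\Omega(\sqrt m)$ (Theorem 2). Section VI gives sharper bounds for complete graphs and grids. As in [1, Th. 5], arithmetic is exact throughout.

## II. Gaussian Estimation with Embedded Trees

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $N$ nodes, each carrying a variable of dimension $d$. Vectors and matrices are partitioned into blocks by node, and a matrix indexed by a subset of the nodes is extended by zeros when necessary. A matrix is *supported* on a graph if its off-diagonal blocks vanish outside the edges of that graph. The conditional mean is the solution of

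$$Jx=y, \tag{1}$$

where the inverse error covariance $J$ is symmetric, positive definite, and supported on $\mathcal G$, and $y$ is the normalized observation vector.

A *tree matrix* is a symmetric positive definite matrix supported on an acyclic subgraph of $\mathcal G$. As in [1], this subgraph may be disconnected or have no edges. A tree matrix $J_{\mathcal T}$ defines a splitting $J=J_{\mathcal T}-K$, whose cutting matrix $K$ is supported on $\mathcal G$. We allow general cutting matrices, as in [1, eq. (12)], so the entries of a tree matrix need not agree with those of $J$.

*Definition 1:* An *operation* is one of the assignments

$$v\leftarrow Ju,\qquad v\leftarrow M^{-1}u,\qquad v\leftarrow \alpha u+\beta u', \tag{2}$$

where $u,u',v$ are stored vectors, $M$ is a tree matrix, and $\alpha,\beta$ are scalars. A *schedule* is a fixed list of operations. It starts with $y$ in one stored vector and zeros in the others. It is *exact* if a designated vector ends as $J^{-1}y$ for every $y$.

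An ET step $x\leftarrow x+M^{-1}(y-Jx)$ consists of $O(1)$ operations. So does a step of preconditioned CG, if its inner products are not counted. Thus, [1, Th. 5] solves (1) with $O(m+1)$ operations.

### A. Graph-Based Methods

For walk-summable models, Chandrasekaran, Johnson, and Willsky [2] proved that ET converges along any sequence of trees obtained by deleting edges. For graph Laplacians, Spielman and Woo [3] showed that CG with a low-stretch tree reaches accuracy $\epsilon$ in $\widetilde O(|\mathcal E|^{1/3}\log(1/\epsilon))$ iterations. Distributed Laplacian solvers need only $N^{o(1)}\log(1/\epsilon)$ aggregations over connected sets [4]. These results give approximate solutions and restrict the model.

Feedback message passing [5] is exact for all models, and uses a number of tree solves linear in the size of a feedback vertex set. If its dense Schur complement is inverted in advance, later observations need only $O(1)$ tree solves and one dense product. That product is not an operation on the graph, and expanding it into rank-one terms restores the linear count. Direct factorizations based on tree decompositions [6] likewise rely on dense blocks.

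### B. Linear Algebraic Methods

Block CG [7] and multipreconditioned CG [8] reduce the number of iterations by performing several products or solves in each one. The closest antecedent of our work is due to Eberly, Giesbrecht, Giorgi, Storjohann, and Villard [9], [10]. They express the inverse of an $n\times n$ matrix through two block Krylov matrices and the inverse of a block Hankel matrix. After preprocessing, a solve takes $O(\sqrt n)$ matrix-vector products and $\widetilde O(n^{3/2})$ further arithmetic steps, which are not constrained by any graph.

We use their factorization in Section IV-A. The new points are that the entire solve can be carried out on the embedded trees of an arbitrary graph, that its length is governed by $m$, and that the square root is optimal.

## III. Computing with Embedded Trees

### A. Rounds and Clusters

To run computations on different parts of the graph simultaneously, we group operations into rounds. In a *local step*, each node applies a linear map of its own to its blocks of the stored vectors. A *round* consists of a local step, a product of one designated work vector with $J$, a tree solve on a second work vector, and another local step.

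If the number of stored vectors is bounded, a round takes $O(1)$ operations. Indeed, a local step is a bounded array of block diagonal matrices. Every real square matrix is a product of two real symmetric matrices [11], and every symmetric matrix is a difference of two positive definite ones. Finally, a positive definite block diagonal matrix is the inverse of a tree matrix with no edges.

We say that a matrix $B$ has *cost* at most $t$ if $t$ rounds can add $Bu$ to a stored vector while preserving $u$. We use two rules.

1. Costs add under sums and products.
2. Suppose that $L$ and $R$ are disjoint node sets with no edge between them. Computations for the induced models $J_{LL}$ and $J_{RR}$ can then share rounds, so the cost of a direct sum is at most the larger of the two costs.

For the second rule, join the two tree matrices with an identity matrix on the remaining nodes, and let those nodes place zeros in the work vectors.

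Sums and direct sums reuse their storage. A product of any length, or an evaluation by Horner's rule, needs a bounded number of extra vectors. Only sums and direct sums will be nested to unbounded depth, so the total number of stored vectors is an absolute constant. All constants in $O(\cdot)$ are also absolute.

*Proposition 1:* Let $C_1,\dots,C_k$ be disjoint connected node sets, and let $a_s,b_s$ be arbitrary $d\times d$ matrices. Define $B_{st}=a_sb_t^T$ if $s$ and $t$ lie in the same $C_i$, and $B_{st}=0$ otherwise. Then $B$ has cost $O(1)$.

*Proof:* Let $\mathcal L$ be the Laplacian of a spanning tree of $C_i$, and let $e$ be the indicator vector of one of its nodes. For $c>0$, the matrix $M_c=\mathcal L+c\,ee^T$ is positive definite and satisfies $M_c\mathbf 1=ce$. Hence,

$$M_{1/2}^{-1}-M_1^{-1}=\tfrac12M_{1/2}^{-1}ee^TM_1^{-1}=\mathbf 1\mathbf 1^T .$$

Use $M_c\otimes I_d$ on every $C_i$ and the identity elsewhere. The difference of two tree solves then gives each node the sum over its set. Local steps supply the factors $b_t^T$ and $a_s$. □

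Two special cases will recur. First, transferring blocks between the ends of any family of node-disjoint paths has cost $O(1)$. Second,

$$\text{if $\mathcal G$ is connected and $\operatorname{rank}B\le kd$, then $B$ has cost $O(k)$.} \tag{3}$$

We combine (3) with a consequence of block inversion. If $\Sigma$ is positive definite and its nodes are partitioned into $S$ and $X$, then

$$\operatorname{rank}\left(\Sigma^{-1}-(\Sigma_{SS})^{-1}\right)\le |X|d. \tag{4}$$

### B. Linked Sets

The following is a version of the well-linkedness condition used in network routing [12].

*Definition 2:* For $0<\phi\le1$, a node set $A$ is *$\phi$-linked* if any two disjoint subsets of $A$ of the same size $k$ are joined by at least $\phi k$ node-disjoint paths in $\mathcal G$.

Subsets of a $\phi$-linked set are $\phi$-linked. The definition gives no control over which nodes the paths pair up. We obtain that control from the cut-matching game of Khandekar, Rao, and Vazirani [13] and the random intermediate destinations of Valiant and Brebner [14].

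*Proposition 2:* Let $\mathcal G$ be connected, and let $A$ be $\phi$-linked with $|A|=n\ge2$. Every permutation $\pi$ of the blocks on $A$ has cost $O(\phi^{-1}\log^6n)$.

*Proof:* Exchanging two blocks has cost $O(1)$. If $n$ is odd, we may therefore assume that $\pi$ fixes one node, and discard that node. So let $n$ be even.

Given a division of $A$ into equal halves, apply Definition 2 repeatedly to the nodes not yet matched. This yields a perfect matching between the halves, split into $O(\phi^{-1}\log n)$ groups, each joined by disjoint paths. Thus, a step in which each block either stays in place or moves to its partner has cost $O(\phi^{-1}\log n)$.

We next choose a sequence of such matchings, following [13]. Consider the random walk that, at step $i$, moves to its partner in the $i$th matching with probability $1/2$ and otherwise stays. Let $p_a\in\mathbb R^n$ list the probabilities of being at $a$ from each starting node. These vectors form a doubly stochastic matrix. Put

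$$\psi=\sum_a\|p_a-\mathbf 1/n\|^2,\qquad f(a)=g^T(p_a-\mathbf 1/n),$$

where $g$ is a standard Gaussian vector. The variable $\sum_af(a)^2$ has mean $\psi$ and second moment at most $3\psi^2$. By the Paley–Zygmund inequality, it is at least $\psi/2$ with probability at least $1/12$. By a Gaussian tail bound, for a suitable constant $c$ there is such a $g$ that also satisfies

$$(f(a)-f(a'))^2\le c\log n\,\|p_a-p_{a'}\|^2\quad\text{for all }a,a'.$$

Divide $A$ into equal halves at a median $\mu$ of $f$, and match the halves. Since $\sum_af(a)=0$,

$$\sum_{\text{pairs}}(f(a)-f(a'))^2\ge\sum_a(f(a)-\mu)^2\ge\psi/2 .$$

The new step averages $p_a$ and $p_{a'}$ within each pair. It lowers $\psi$ by $\frac12\sum_{\text{pairs}}\|p_a-p_{a'}\|^2\ge\psi/(4c\log n)$. Initially $\psi=n-1$. After $t=O(\log^2n)$ steps, $\psi\le1/(4n^2)$, and every $t$-step transition probability is at least $1/(2n)$.

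For each $a$ independently, choose a uniform node $w\in A$. Sample walks from $a$ and from $\pi(a)$, both conditioned to end at $w$. The first walk followed by the reverse of the second is a route from $a$ to $\pi(a)$ with $2t$ steps. The law of either half is at most twice the law of the unconditioned walk. By double stochasticity, the expected number of routes at a given node and time is at most $2$.

Say that two routes collide if they occupy the same node at the same time. Each route collides with at most $4t+2$ others in expectation. By Turán's bound, any set of $b$ sources therefore contains at least $b/(4t+3)$ sources that admit collision-free routes. Repeating this selection partitions $A$ into $O(t\log n)$ collision-free families. Each family is delivered by a product of $2t$ steps of cost $O(\phi^{-1}\log n)$. Summing over the families proves the claim. □

We also need to gather a linked set into connected groups of equal size. The next statement is in the spirit of balanced crown decompositions [15].

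*Proposition 3:* Let $\mathcal G$ be connected, let $\ell\ge\max(2,1/\phi)$ be an integer, and let $B$ be $\phi$-linked with $|B|\ge6\ell$. Then $\mathcal G$ has at least $|B|/(8\ell)$ disjoint connected node sets, each containing at least $\ell$ nodes of $B$.

*Proof:* See Appendix. □

## IV. Inversion on a Linked Set

### A. A Block Krylov Factorization

Let $\Sigma$ be positive definite, partitioned into $\ell\times\ell$ blocks of size $q\times q$. For $\eta>0$, define

$$U=\begin{bmatrix}\eta I_q\\ \vdots\\ \eta^\ell I_q\end{bmatrix},\qquad D=\operatorname{diag}(\eta^2I_q,\eta^4I_q,\dots,\eta^{2\ell}I_q),$$

$$V=\left[\,U,\ D\Sigma U,\ \dots,\ (D\Sigma)^{\ell-1}U\,\right]. \tag{5}$$

The following proposition combines the block projection theorem of [10] with the standard conversion of Hankel structure to Cauchy structure (see [16]). We prove it in the real form needed here.

*Proposition 4:* For small $\eta>0$, the matrix $V$ is nonsingular. Moreover, there are real $\ell\times\ell$ matrices $P,Q,C$ and block diagonal matrices $F_1,F_2,G_1,G_2$, with blocks of size $q\times q$, such that

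$$\Sigma^{-1}=V(Q\otimes I_q)\left[\sum_{a=1}^2F_a(C\otimes I_q)G_a\right](P\otimes I_q)V^T. \tag{6}$$

*Proof:* Let $\mathcal K_j$ be the span of the first $j$ block columns of $V$. We claim that, as $\eta\to0$, it has a basis matrix whose first $j$ block rows form the identity and whose other entries tend to zero. For $j=1$, take $U/\eta$.

Assume the claim for some $j<\ell$. The leading principal submatrices of $\Sigma$ are nonsingular, so $\Sigma\mathcal K_j$ has a basis with the identity on top and bounded entries below. Hence, $D\Sigma\mathcal K_j$ has a basis $Z$ with the identity on top and blocks $Z_{ki}=O(\eta^{2(k-i)})$ for $i\le j<k$.

Use $Z$ to cancel the first $j$ blocks of $U$. For $k>j$, the $k$th block of the result is

$$\eta^kI_q-\sum_{i\le j}\eta^iZ_{ki}=\eta^k(I_q+O(\eta)).$$

After division by $\eta^{j+1}$, this block column tends to the $(j+1)$st coordinate block. Since $\mathcal K_{j+1}=\operatorname{range}U+D\Sigma\mathcal K_j$, the claim follows for $j+1$. The case $j=\ell$ shows that $V$ is nonsingular.

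Put $H=V^T\Sigma V$, so that $\Sigma^{-1}=VH^{-1}V^T$. The block $H_{ij}=U^T\Sigma(D\Sigma)^{i+j-2}U$ depends only on $i+j$. Let $C_\pm$ be the companion matrices with eigenvalues $\pm1,\dots,\pm\ell$, arranged so that $C_\pm e_i=e_{i+1}$ for $i<\ell$. The matrix

$$(C_+^T\otimes I_q)H-H(C_-\otimes I_q)$$

vanishes outside its last block row and last block column. Its rank is therefore at most $2q$.

Let $\Lambda_0=\operatorname{diag}(1,\dots,\ell)$ and $\Lambda=\Lambda_0\otimes I_q$. Choose $P$ and $Q$ with $PC_+^TP^{-1}=\Lambda_0$ and $Q^{-1}C_-Q=-\Lambda_0$, and set $\widetilde H=(P\otimes I_q)H(Q\otimes I_q)$. Then $\Lambda\widetilde H+\widetilde H\Lambda$ has rank at most $2q$. Multiplying on both sides by $\widetilde H^{-1}$ shows the same for $\widetilde H^{-1}\Lambda+\Lambda\widetilde H^{-1}$. Hence, there are $q\times q$ matrices $F_{a,i}$ and $G_{a,j}$ with

$$(i+j)(\widetilde H^{-1})_{ij}=F_{1,i}G_{1,j}+F_{2,i}G_{2,j}.$$

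This gives (6), with $C_{ij}=1/(i+j)$. □

### B. Implementation on the Graph

*Proposition 5:* Let $\mathcal G$ be connected, let $\ell\ge\max(2,1/\phi)$ be an integer, and let $A$ be $\phi$-linked with $|A|\le\ell^2$. If a positive definite matrix $\Sigma$ indexed by $A$ has cost $O(1)$, then $\Sigma^{-1}$ has cost

$$O(\ell\log\ell+\phi^{-1}\log^6\ell).$$

*Proof:* Apply Proposition 3 to $A$, and select exactly $\ell$ nodes of $A$ from each connected set. Call each selection a *bundle*. Repeat with the unselected nodes until fewer than $6\ell$ remain. Each stage selects at least one eighth of the remaining nodes, so there are $O(\log\ell)$ stages. The bundles of one stage lie in disjoint connected sets.

By (3) and (4), the unselected nodes can be removed at cost $O(\ell)$. The remaining principal submatrix still has cost $O(1)$, and we again call it $\Sigma$. Let $s\le\ell$ be the number of bundles. We may assume $s\ge1$. Number the nodes of every bundle from $1$ to $\ell$, and let *layer* $i$ consist of the $s$ nodes numbered $i$. We apply Proposition 4 with the layers as blocks, so that $q=sd$. The factors in (6) are of three kinds.

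*Krylov factors:* Applying $U$ to the data held in one layer sends the block of one node in each bundle to that whole bundle, with weights. By Proposition 1, this has cost $O(1)$ per stage, or $O(\log\ell)$ in total. The same holds for applying $U^T$ and storing the result in a given layer. Since $D$ and $\Sigma$ have cost $O(1)$, Horner's rule applies $V$ at cost $O(\ell\log\ell)$. To apply $V^T$ to $u$, generate the vectors $(\Sigma D)^{i-1}u$ in turn and store $U^T(\Sigma D)^{i-1}u$ in layer $i$. The cost is the same.

*Maps within bundles:* An arbitrary linear map within each bundle is the sum of its $\ell$ block columns. Proposition 1 applies one block column in all bundles of a stage at once. The total cost is $O(\ell\log\ell)$. This covers $P\otimes I_q$, $Q\otimes I_q$, and $C\otimes I_q$.

*Maps within layers:* A bundle has room for $\lfloor\ell/s\rfloor\ge\ell/(2s)$ whole layers. Thus, one permutation can place at least half of the layers so that each lies inside a bundle. We apply this permutation, act within the bundles, and undo the permutation. Two such batches implement any of $F_1,F_2,G_1,G_2$. By Proposition 2, the cost is $O(\ell\log\ell+\phi^{-1}\log^6\ell)$.

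Since (6) has a bounded number of factors, the result follows. □

## V. Finite Termination

### A. Upper Bound

*Theorem 1:* Let $J$ be positive definite and supported on $\mathcal G$. Suppose that $J=J_{\mathcal T}-K$, where $J_{\mathcal T}$ is a tree matrix and $\operatorname{rank}K\le m$, with $m\ge2$. Then there is an exact schedule of

$$O(\sqrt m\,\log^3m)$$

operations that uses $O(1)$ stored vectors. The constants do not depend on $\mathcal G$, $d$, or $J$.

*Proof:* Fix $\lambda=(\log_2m)^3\ge1$. Restriction to an induced subgraph preserves the hypotheses and cannot increase the rank of $K$. We show by induction on the number of nodes that, if $\operatorname{rank}K=r\le m$, then $J^{-1}$ has cost at most

$$c_0(1+\lambda\sqrt r), \tag{7}$$

where $c_0$ is a sufficiently large absolute constant.

If $\mathcal G$ is disconnected, its components share rounds, and (7) follows by induction. Assume that $\mathcal G$ is connected. The matrix $J^{-1}-J_{\mathcal T}^{-1}=J_{\mathcal T}^{-1}KJ^{-1}$ has rank $r$, so (3) gives cost $O(1+r)$. This proves (7) when $\sqrt r\le2\lambda$.

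Otherwise, put $\phi=\lambda/\sqrt r<1/2$. Select $r$ linearly independent scalar columns of $K$, and let $A$ be the set of nodes to which they belong. Then $|A|\le r$.

*Case 1: $A$ is not $\phi$-linked.* By Menger's theorem, there are disjoint sets $A_1,A_2\subset A$ of some size $k\ge1$, and a node set $X$ with $|X|<\phi k$ that meets every path between them. Let $L$ be the union of the components of $\mathcal G-X$ that meet $A_1$, and let $R=\mathcal V\setminus(L\cup X)$. No edge joins $L$ to $R$, and each contains at least $k/2$ nodes of $A$.

Since $K$ is supported on $\mathcal G$, we have $K_{RL}=0$. Restricting the $r$-dimensional column space of $K$ to the rows in $R$ therefore annihilates at least $k/2$ independent selected columns. The same holds with $L$ and $R$ exchanged. Thus,

$$\operatorname{rank}K_{RR}\le r-k/2,\qquad \operatorname{rank}K_{LL}\le r-k/2. \tag{8}$$

By (4), $J^{-1}$ differs from $(J_{LL})^{-1}\oplus(J_{RR})^{-1}$ by a matrix of rank at most $|X|d$. By (3), this correction has cost at most $c_1|X|$ for an absolute constant $c_1$. The two smaller problems share rounds, so the total cost is at most

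$$c_0\left(1+\lambda\sqrt{r-k/2}\right)+\frac{c_1\lambda k}{\sqrt r}.$$

Since $\sqrt r-\sqrt{r-k/2}\ge k/(4\sqrt r)$, this is bounded by (7) once $c_0\ge4c_1$.

*Case 2: $A$ is $\phi$-linked.* Let $\Pi$ be the diagonal projector onto the $r$ selected coordinates. Define

$$Y=J_{\mathcal T}^{-1}K\Pi=(I-J_{\mathcal T}^{-1}J)\Pi,\qquad \Sigma=(Y^TJY+I-\Pi)_{AA}.$$

The matrices $Y$, $Y^T$, and $\Sigma$ have cost $O(1)$. Because the selected columns are independent, $\Sigma$ is positive definite.

If $Jx=y$, then $x-J_{\mathcal T}^{-1}y=J_{\mathcal T}^{-1}Kx$. The selected columns span the range of $K$, so this vector equals $Yz$ for some $z=\Pi z$. Multiplication by $Y^TJ$ gives $\Sigma z=Y^T(I-JJ_{\mathcal T}^{-1})y$. Hence,

$$J^{-1}=J_{\mathcal T}^{-1}+Y\Sigma^{-1}Y^T(I-JJ_{\mathcal T}^{-1}). \tag{9}$$

Proposition 5 applies with $\ell=\lceil\sqrt r\rceil$, and shows that (9) has cost

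$$O\left(\sqrt r\log m+\frac{\sqrt r}{\lambda}\log^6m\right)=O(\lambda\sqrt r).$$

This case does not use the induction hypothesis, so its constant is independent of $c_0$. This completes the proof of (7). The recursion uses only sums and direct sums, so Section III-A gives the bounds on storage and on the number of operations. □

A regular cutting matrix with $W$ key nodes has rank at most $2Wd$ [1, Sec. IV-A]. For fixed $d$, Theorem 1 therefore replaces the $O(W)$ tree solves of [1] by $O(\sqrt W\log^3W)$.

The proof is constructive, and linkedness never has to be tested in full. It is used only for polynomially many pairs of sets. For each pair, a maximum flow computation returns either the required paths or a separator for Case 1. The remaining steps are local search, random sampling, and linear algebra. In particular, $\det V$ is a nonzero polynomial in $\eta$, so a random $\eta$ will do.

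### B. Lower Bound

For the lower bound, we allow more general methods. Let $d=1$, and let $\mathcal G$ be complete.

*Definition 3:* The matrix $J$ is *$(k,T)$-solvable* if there are $k$ nonsingular symmetric matrices, each supported on a forest, with the following property. For every $y$, some sequence of at most $T$ operations (2), with each $M$ taken from these $k$ matrices, produces $J^{-1}y$ from $y$.

The $k$ matrices may be indefinite and may depend arbitrarily on $J$. The sequence and its scalars may depend arbitrarily on both $J$ and $y$, and storage is unlimited. The definition thus covers exact schedules as well as preconditioned CG. Only the matrices must be independent of $y$. This restriction is needed, since for a generic $y$ some diagonal matrix maps $y$ to $J^{-1}y$.

Linear lower bounds are known for methods that access $J$ only through matrix-vector products [17]. They do not apply here, because the tree matrices carry additional information about $J$. We account for that information by a dimension count, analogous to compression arguments for computation with advice [18].

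*Theorem 2:* Let $k,T\ge1$ and $(8k+1)(T+1)\le N/4$. Then the $(k,T)$-solvable matrices form a set of Lebesgue measure zero among the positive definite $N\times N$ matrices.

*Proof:* Let $J$ be $(k,T)$-solvable. We will describe $J$ by fewer than $N(N+1)/2$ real numbers.

Run the method $\rho=8k+1$ times, keeping a single list of independent vectors $u_1,u_2,\dots$ and their images under $J$. At the start of each run, choose for $y$ a coordinate vector outside the span of the listed images. At the end of the run, multiply the output by $J$. Whenever $J$ is applied to a vector outside the span of the listed $u_i$, append that vector and its image. The list never has more than $\rho(T+1)\le N/4$ entries, so a suitable $y$ always exists.

At the end of a run, $y=J(J^{-1}y)$ lies in the span of the listed images. Let $j+1$ be the first index at which this becomes true. Then

$$Ju_{j+1}\in\operatorname{span}(Ju_1,\dots,Ju_j,y). \tag{10}$$

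Call this index *special*. There are $\rho$ special indices, one for each run. After the last run, complete the list to a basis $u_1,\dots,u_N$ using coordinate vectors.

Now record the following real numbers.

1. The entries of the $k$ matrices: fewer than $2Nk$ numbers.
2. The scalars used in the runs: at most $2T\rho$ numbers.
3. For each special index $j+1$, the $j+1$ coefficients in (10).
4. For each other index $j+1$, a choice of $N-j$ coordinates of $Ju_{j+1}$.

In item 4, we omit $j$ coordinates on which $u_1,\dots,u_j$ are independent. The omitted coordinates are determined by the symmetry relations

$$u_i^T(Ju_{j+1})=(Ju_i)^Tu_{j+1},\qquad i\le j.$$

The remaining data are discrete. They comprise the forests, the types and operands of the operations, the positions of new and special vectors, and the choices of coordinates. Given these data and the recorded numbers, we can replay every run without knowing $J$. A product with a vector in the span of the list follows by linearity, and every other product follows from item 3 or 4. At the end, we recover

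$$J=[Ju_1,\dots,Ju_N]\,[u_1,\dots,u_N]^{-1}.$$

For each of the finitely many choices of discrete data, this reconstruction is a rational map of the recorded numbers.

Without special indices, item 4 would contain $\sum_{j=0}^{N-1}(N-j)=N(N+1)/2$ numbers. Each special index saves $N-2j-1>N/2$ of them. Since $2T\le N/4$, the total is less than

$$\frac{N(N+1)}2+2Nk+\frac{\rho N}4-\frac{\rho N}2=\frac{N(N+1)}2-\frac N4 .$$

The solvable matrices thus lie in finitely many smooth images of open sets of lower dimension. Each such image has measure zero. □

*Corollary 1:* For every $m$, there is a model with a cutting matrix of rank $m$ on which any exact method of the type in Definition 3 needs more than $\sqrt{m/32}-1$ operations for some $y$. On the same model, a method with a single tree matrix needs more than $m/36-1$.

*Proof:* Take $N=m$, and choose $J$ outside the finitely many null sets of Theorem 2. For large $c$, the tree matrix $cI$ gives a cutting matrix of rank $m$. Setting $k=1$ in Theorem 2 proves the second claim.

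For a schedule of length $T$, or any method that draws on at most $T$ tree matrices, setting $k=T$ gives $8(T+1)^2>m/4$. This proves the first claim, in which we charge a method at least one operation for each tree matrix it keeps. □

The charge in this proof is automatic for schedules, for the ET iteration along a fixed sequence of trees, and for preconditioned CG. Thus, Theorem 1 is optimal up to the factor $\log^3m$, while the linear count in [1, Th. 5] is optimal up to a constant for a single tree.

## VI. Examples

### A. Complete Graphs

On a complete graph, no logarithmic factor is needed. Arrange $\ell^2$ of the nodes in a square array, where $\ell=\lfloor\sqrt N\rfloor$, and remove the other $O(\ell)$ nodes by (3) and (4). Use the rows of the array as bundles and its columns as layers. Each is a family of disjoint connected sets, so every factor in (6) has cost $O(\ell)$ without any routing. Together with Theorem 2, this shows that for almost every scalar model on the complete graph, the shortest exact schedule has length $\Theta(\sqrt N)$.

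### B. Nearest-Neighbor Grids

Consider a square grid on which every edge has a nonzero interaction. Any embedded tree cuts $\Omega(N)$ edges. Since degrees are bounded, $\Omega(N)$ of these edges form an induced matching. The corresponding principal submatrix of $K$ is a direct sum of nonzero blocks, so every cutting matrix has rank $\Omega(N)$. The guarantee of [1, Th. 5] is then at least linear in $N$. A much shorter schedule results from carrying out George's nested dissection [19] on embedded trees.

*Proposition 6:* Every positive definite model on the square grid of side $2^j-1$, with $j\ge2$, has an exact schedule of $O(\log N)$ operations.

*Proof:* Deleting the rows and columns whose indices are divisible by $2^i$ leaves square boxes of side $2^i-1$, which we call the boxes of level $i$. Let $\Gamma_B$ be the union of the middle row and middle column of a box $B$, and let $\partial B$ be the set of outside nodes adjacent to $B$. The sets $\Gamma_B$, over levels $1,\dots,j$, partition the grid.

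Eliminate these sets in increasing order of level. When $\Gamma_B$ is eliminated, it is coupled only to itself and to $\partial B$. Block Gaussian elimination therefore gives

$$J^{-1}=E_1^T\cdots E_j^T\,\Delta^{-1}E_j\cdots E_1 .$$

Here, $\Delta$ has one diagonal block for each $\Gamma_B$, and $E_i-I$ is a sum of maps from $\Gamma_B$ to $\partial B$ over the boxes of level $i$.

Within a square box, any linear map from one column to one row has cost $O(1)$: copy each input along its row, and then take weighted sums along the columns, using Proposition 1 twice. By symmetry and composition, the same holds between any two lines of the box. All boxes of a level can do this simultaneously.

Each $\Gamma_B$ consists of two lines. For each of the four directions, the outer lines of the boxes are joined to the corresponding sides of the sets $\partial B$ by disjoint edges. Hence, $E_i$, $E_i^T$, and the level-$i$ part of $\Delta^{-1}$ all have cost $O(1)$. The total cost is $O(j)$. □

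## VII. Discussion

We have shown that the worst-case length of an exact embedded tree schedule is $\sqrt m$, up to logarithmic factors. The experiments in [1] found that changing trees can greatly accelerate the basic ET iteration. Theorems 1 and 2 show that, for finite termination, the worst-case advantage of many trees over one is essentially quadratic.

These results count operations on the graph in exact arithmetic. Unlike CG, the schedule requires model-dependent preprocessing and storage for its tree matrices. We do not claim a smaller sequential running time than stored factorizations such as those of [5], [9], and [10], or a faster computation of error variances. The gain in Theorem 1 is asymptotic, and the factors in (6) can be badly conditioned.

Several questions remain open. The factor $\log^3m$ comes from routing and may be removable. The lower bound uses dense graphs, so graphs of bounded degree may admit shorter schedules, as grids do. It is also unknown whether the square-root count can be attained in a numerically stable way, or by the basic ET recursion with no auxiliary vectors.

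## Appendix

We prove Proposition 3. Let $b=|B|$, and define the weight $w(S)$ of a node set $S$ as $|S\cap B|$. Among the partitions of $\mathcal V$ into connected parts of weight at least $\ell$, choose one with the largest number $k$ of parts. Subject to this, minimize the *excess*

$$\sum_{\text{parts }S}\max(w(S)-4\ell,\,0).$$

We must show that $k\ge b/(8\ell)$.

Call a part *heavy* if its weight is at least $3\ell$, and *light* otherwise. Take a spanning tree of a heavy part. By the maximality of $k$, each tree edge has a side of weight less than $\ell$. Orient the edge away from that side, and choose a node with no outgoing edge as the *head* of the part. Removing the head leaves connected *branches*, each of weight less than $\ell$. Let $X$ be the set of all heads, so that $|X|\le k$.

Let $S$ be a component of the subgraph of $\mathcal G$ induced by all branches of all heavy parts. It is a union of branches. If $w(S)\ge\ell$, adding adjacent branches one at a time produces a connected union of weight in $[\ell,2\ell)$. Make this union a new part. Every heavy part stays connected and retains weight at least $\ell$, which contradicts the maximality of $k$. Hence, $w(S)<\ell$.

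Suppose that $S$ contains a node of $B$ from a part of weight greater than $4\ell$. If $S$ were adjacent to a light part, we could move $S$ into that part. All parts would remain connected with weight at least $\ell$, and the receiving part would have weight less than $4\ell$. The excess would strictly decrease, which is impossible. Thus, all outside neighbors of $S$ lie in $X$, and $S$ is a component of $\mathcal G-X$.

Let $B'$ be the set of nodes of $B$ in parts of weight greater than $4\ell$. If $|B'|\le b/2$, the other parts have total weight at least $b/2$, and so $k\ge b/(8\ell)$.

Otherwise, $|B'|>b/2$, and every node of $B'$ lies in $X$ or in a component of $\mathcal G-X$ of weight less than $\ell$. We can divide $B'$ into two sets whose sizes differ by at most $\ell$, keeping together the nodes that share a component. Each set has at least $b/4-\ell/2\ge b/6$ nodes, and every path between them meets $X$. Since $B$ is $\phi$-linked,

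$$k\ge|X|\ge\phi b/6\ge b/(6\ell).\qquad\square$$
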